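# Near-Optimal Query Bounds for Learning Smooth Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many triplet queries, "is $x$ closer to $y$ or to $z$?", are needed to learn a smooth distance function on a subset of $\mathbb R^p$ up to a factor $1+\omega$. Kumar and Dasgupta (2024) use $O(N^2\log N)$ queries, where $N$ is the size of a fine cover. We show that $O(N)$ queries suffice on full-dimensional domains, under their local smoothness conditions and Hölder continuity, and that this is optimal. For distances that are smooth in both arguments we do much better. On the cube, with $p\ge2$, the query complexity is $\tilde\Theta(\omega^{-p})$ with three derivatives and $\omega^{-p/2-o(1)}$ with six. The rate then saturates: $\Omega(\omega^{-p/2})$ queries are needed even for a $p$-parameter family of infinitely smooth distances. Convexity in the second argument removes this barrier. For that class we determine the rate, up to logarithms, at every smoothness above two.

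## 1 Introduction

A retrieval system that adapts to a user must learn which objects that user finds similar. We model the user by a distance function $d$ on a space $\mathcal X\subset\mathbb R^p$, and we ask only for comparisons. In each round,

- the learner chooses three points $x,y,z$, and
- the user reports the sign of $d(x,y)-d(x,z)$.

The learner must output a distance function that orders a triplet correctly whenever its two distances differ by a factor of more than $1+\omega$. This is required of all triplets, however small the distances.

Kumar and Dasgupta (2024) posed this problem for smooth distances. Their main theorem uses $O(N^2\log N+Np^2\log(p/\omega))$ queries, where $N$ is the covering number at radius about $\omega^{3/2}$. On a cube this expression is of order $\omega^{-3p}\log(1/\omega)$. They give no lower bound.

That theorem assumes the triangle inequality, and its authors remark that Hölder continuity can be used instead. The replacement is necessary: we show that their hypotheses otherwise force $\mathcal X$ to be finite (Proposition 2). With Hölder exponent $\alpha$, their argument needs a cover of radius about $\omega^{3/\alpha}$. Our first result makes the dependence on this cover linear.

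**Informal theorem 1.** Let $\mathcal X$ be compact with nonempty interior, and let $N$ be its covering number at radius $\omega^{3/\alpha}$. For $\alpha$-Hölder distances satisfying the remaining conditions of Kumar and Dasgupta, $\Theta(N)$ queries are necessary and sufficient.

The hard instances for this bound are rough in the first argument. Standard examples, such as the KL divergence, are smooth in both arguments. Our main result concerns such distances.

**Informal theorem 2.** Let $\mathcal X=[0,1]^p$ with $p\ge 2$. Suppose $d$ has $s$ bounded derivatives and $d(x,y)\ge a\|x-y\|^2$. The query complexity is $\tilde\Theta(\omega^{-p/(s-2)})$ for $2<s\le3$, and $\omega^{-p/2-o(1)}$ for every $s\ge6$. For $s>6$ and $p\ge3$ it is $\Theta(\omega^{-p/2})$.

Thus three derivatives bring the exponent down to $p$. No symmetry, triangle inequality or monotonicity is assumed, and $d(x,\cdot)$ may have local extrema and flat regions. Nearly flat regions are the cause of the saturation.

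**Informal theorem 3.** If in addition $d(x,\cdot)$ is convex, the query complexity is $\tilde\Theta(\omega^{-p/(s-2)}+\omega^{-2p/s})$ for every $s>2$.

The main idea is to learn ties before learning order. Approximate ties can be certified cheaply by a volume argument. They then reduce all comparisons from a point $x$ to comparisons along one line segment.

Our bounds count queries in fixed dimension. We do not track the dependence of constants on $p$ or bound the running time, and our outputs need not be locally Mahalanobis. Without convexity, our upper and lower bounds do not match for $3<s<6$.

## 2 Related Work

**Learning a distance function.** The closest work is Kumar and Dasgupta (2024), and we know of no later improvement of their bound. Algorithm 1 reuses two of their ideas: sorting a cover, and estimating Hessians by binary search. Learning from randomly sampled comparisons has been studied for Mahalanobis metrics (Jain et al., 2017), Bregman divergences (Siahkamari et al., 2020) and kernel metrics (Tatli et al., 2025). Those guarantees concern average error, whereas ours hold for every triplet with a gap.

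**Search and sorting with comparisons.** Jamieson and Nowak (2011) and Kane et al. (2017) use finite-dimensional geometry to infer many comparisons from few. Our potential function, the volume of a thickened version space, comes from contextual search (Liu et al., 2021). We also use kings in tournaments (Landau, 1953). Lemma 1 adapts the fact that ranking by number of wins only doubles the error of imprecise comparisons (Ajtai et al., 2016, Theorem 3.1).

**Lower bounds.** Our counting bounds use bump functions in the manner of Kolmogorov and Tikhomirov (1959). The saturation bound is a hidden-region argument, of a kind familiar in active learning (Dasgupta, 2005).

## 3 Preliminaries

A *distance function* is a map $d:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$ with $d(x,x)=0$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, and $[x,y]$ for a line segment. For a triplet $q=(x,y,z)$, we call $x$ the *anchor* and put
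$$G_d(q)=d(x,y)-d(x,z),\qquad r(q)=\max\{\|y-x\|,\|z-x\|\}.$$
A query $q$ returns the label $\operatorname{sign}G_d(q)\in\{-1,0,1\}$.

**Definition (multiplicative approximation).** A distance function $d'$ is a *$(1+\omega)$-approximation* of $d$ if, for all $x,y,z\in\mathcal X$,
$$d(x,y)>(1+\omega)\,d(x,z)\implies d'(x,y)>d'(x,z).$$

**Query complexity.** For a known class $\mathcal D$, let $Q(\mathcal D,\omega)$ be the least worst-case number of queries with which a deterministic learner finds such an approximation. All our lower bounds also hold for randomized learners that succeed with probability $2/3$. Throughout, $\omega$ is sufficiently small, and constants may depend on $p$, $\mathcal X$ and the parameters of the class.

**Version space.** The version space $V$ consists of those $f\in\mathcal D$ with $G_f(q)\ge0$ for every past query labeled $0$ or $1$, and $G_f(q)\le0$ for every past query labeled $0$ or $-1$. It always contains the target $d$.

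**Definition (resolved triplets and ties).** A triplet $q$ is *$\xi$-resolved* if $G_f(q)\le\xi$ for all $f\in V$, or $G_f(q)\ge-\xi$ for all $f\in V$. It is a *$\xi$-tie* if both statements hold.

Both properties persist as $V$ shrinks. All our algorithms end by applying the following lemma, proved in Appendix A.

**Lemma 1.** *Suppose every $f\in V$ satisfies $f(x,y)\ge a\|x-y\|^2$ on $\mathcal X$, where $a>0$. Suppose also that for each $x$ the functions $f(x,\cdot)$, $f\in V$, are equicontinuous on $\mathcal X$. If every $q\in\mathcal X^3$ is $\frac{a\omega}{4}r(q)^2$-resolved, then the learner can output a $(1+\omega)$-approximation of $d$ without further queries.*

## 4 Multiplicative approximation of a locally smooth distance function

### 4.1 A notion of local smoothness

Let $\mathcal X\subset\mathbb R^p$ be compact, and fix $a,M,\delta,\alpha>0$. The class $\mathcal H_\alpha$ consists of the distance functions with the following properties.

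- **(A1) Local smoothness.** For $x\in\mathcal X$, the function $d(x,\cdot)$ is also defined on the open ball $B(x,\delta)$. There it is nonnegative and $C^3$, with third partial derivatives bounded by $M$. Let $H_x$ be its Hessian at $x$.
- **(A2) Bounded eigenvalues.** $aI\preceq H_x\preceq MI$.
- **(A3) Hessian continuity.** $\|H_x-H_{x'}\|_F\le M\|x-x'\|$.
- **(A4) Non-zero distances.** $d(x,y)\ge a\|x-y\|^2$ on $\mathcal X$.
- **(A5) Hölder continuity.** $|d(x,y)-d(x',y')|\le M(\|x-x'\|^\alpha+\|y-y'\|^\alpha)$ on $\mathcal X$.

As in Kumar and Dasgupta's algorithm, a query anchored at $x$ may use points of $B(x,\delta)$. Conditions (A1)–(A3) are theirs, with the radius $\delta$ made explicit. Given these, (A4) is equivalent to their non-zero distance condition after decreasing $a$. Their remaining assumption is the triangle inequality, which gives (A5) with $\alpha=2$ for nearby points.

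**Proposition 2.** *Assume (A1) and (A2). If $d$ satisfies the triangle inequality on $\mathcal X$, or (A5) with $\alpha>1$, then $\mathcal X$ is finite.*

On a finite space, sorting learns every label with a number of queries independent of $\omega$. We therefore take $\alpha\le1$.

### 4.2 Learning with linearly many queries

Kumar and Dasgupta round distances as small as $\omega^2$ to a single cover. The rounding error must then be $O(\omega^3)$, which under (A5) requires radius $\omega^{3/\alpha}$. We need this fine resolution only for the anchor, and only at the shortest scale.

For small $u$, let $S_d(x,u)=t^2$, where $t\ge0$ solves $d(x,x+t\mathbf e_1)=d(x,x+u)$. The query $(x,x+u,x+\sqrt\sigma\,\mathbf e_1)$ compares $S_d(x,u)$ with $\sigma$, so $S_d$ can be found by binary search. A *$\rho$-net* is a maximal $\rho$-separated subset of $\mathcal X$.

> **Algorithm 1.** Let $\eta=c\omega$ for a small constant $c$. Let $Y$ be an $\eta$-net, and let $\delta_0$ be the constant of Appendix B.
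>
> 1. For each $x\in Y$ and each $u$ of the form $\eta\mathbf e_i$ or $\eta(\mathbf e_i+\mathbf e_j)$, find $S_d(x,u)$ to within $\eta^3$.
> 2. For each $R=2^j\eta\le\delta_0/3$ with $j\ge1$, take an $(\eta R^2)^{1/\alpha}$-net $X_j$. For all $x\in X_j$ and $y\in Y$ with $\|y-x\|\le3R$, find $S_d(x,y-x)$ to within $\eta R^2$. Start each search from the interval implied by step 1.
> 3. Take an $\eta^{1/\alpha}$-net and sort it by distance from each of its points.
> 4. Output the function given by Lemma 1.

Say that $\mathcal X$ has *dimension at most $k$*, where $k>0$, if for all $\rho\le R$ every ball of radius $R$ contains $O((R/\rho)^k)$ points of any $\rho$-net. This always holds with $k=p$.

**Theorem 3.** *Let $0<\alpha\le1$, and let $\mathcal X$ have dimension at most $k$. Then*
$$Q(\mathcal H_\alpha,\omega)=O(\omega^{-3k/\alpha}).$$
*If $\mathcal X$ has nonempty interior and $M/a$ is a large enough constant, then $Q(\mathcal H_\alpha,\omega)=\Theta(\omega^{-3p/\alpha})$. This is the order of the covering number at radius $\omega^{3/\alpha}$.*

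*Proof outline.* Step 1 determines the Hessians well enough to predict each value in step 2 up to $O(j)$ bits. From one scale to the next, the bound on the number of anchors falls by a factor $4^{k/\alpha}$, while the bound on searches per anchor grows only by $2^k$. So the first scale dominates. The upper bound is proved in Appendix B and the lower bound in Appendix E.

## 5 Multiplicative approximation of a jointly smooth distance function

From now on $\mathcal X=[0,1]^p$ with $p\ge2$, and all queries lie in $\mathcal X^3$.

**Definition (joint smoothness).** Let $s>2$ and $m=\lceil s\rceil-1$. The class $\mathcal S_s$ consists of the distance functions $d\in C^m(\mathcal X^2)$ such that

- $d(x,y)\ge a\|x-y\|^2$,
- all partial derivatives of order at most $m$ are bounded by $M$, and
- those of order $m$ are $(s-m)$-Hölder with constant $M$.

The class $\mathcal K_s$ consists of those $d\in\mathcal S_s$ for which every $d(x,\cdot)$ is convex.

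Both classes are convex, and they are compact in $C^m$ by the Arzelà–Ascoli theorem. The same is true of $V$.

### 5.1 Learning ties via queries

Define
$$\mu(q)=\max_{f\in V}G_f(q)+\min_{f\in V}G_f(q).$$
This function is continuous, and it satisfies $\mu(x,y,z)=-\mu(x,z,y)$ and $\mu(x,x,z)\le0$. Call $q$ *balanced* if $\mu(q)=0$. The *width* of a balanced triplet is $\max_{f\in V}G_f(q)/r(q)^2$, or $0$ if $r(q)=0$.

> **Stabilize$(\epsilon)$.** While some balanced triplet has width greater than $7\epsilon$, query it and update $V$.

When no such triplet exists we call $V$ *stable*. Every balanced triplet is then a $7\epsilon\, r(q)^2$-tie. In particular it is a $\tau$-tie, where
$$\tau=7p\epsilon.$$

**Lemma 4.** *Let $\epsilon\le1/2$. Whatever other queries are interleaved, all calls to Stabilize$(\epsilon)$ together make at most $U(\epsilon)$ queries, where*
$$U(\epsilon)=\begin{cases}O(\epsilon^{-p/(s-2)}\log^2(1/\epsilon))&\text{if }2<s\le3,\\ O(\epsilon^{-3p/s}\log(1/\epsilon))&\text{if }s>3.\end{cases}$$

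The proof is in Appendix C.

### 5.2 $(1+\omega)$-multiplicative approximation via ties

Ties describe the level sets of $d(x,\cdot)$, but they do not say which of two level sets is farther from $x$. Two lemmas supply this information. The first passes from close pairs to all pairs at one anchor. The second passes from a grid of anchors to all anchors. Both are proved in Appendix D.

**Lemma 5 (one anchor).** *Let $V$ be stable, $\xi\ge\tau$, $0<w\le1$ and $x\in\mathcal X$. Suppose $(x,y,z)$ is $\xi$-resolved whenever $\|y-z\|_\infty\le w$. Then $O(w^{-1}\log(2/w))$ queries, followed by Stabilize$(\epsilon)$, make every triplet anchored at $x$ $9\xi$-resolved.*

**Lemma 6 (interpolation).** *Let $V$ be stable and $\xi\ge\tau$. Fix $y,z$, and suppose $|\partial_{x_i}^2G_f(x,y,z)|\le\kappa$ for all $x$, $i$ and $f\in V$. Suppose $(v,y,z)$ is $\xi$-resolved at each vertex $v$ of an axis-parallel cube of side $\rho$ in $\mathcal X$. Then $(x,y,z)$ is $(\xi+p\kappa\rho^2/8)$-resolved for every $x$ in that cube.*

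The definition of $\mathcal S_s$ gives a constant $\Lambda\ge1$ such that, for all $f\in\mathcal S_s$,
$$|G_f|\le\Lambda\|y-z\|_\infty,\qquad |\partial^2_{x_i}G_f|\le\Lambda,\qquad |\partial^2_{x_i}G_f|\le\Lambda\|y-z\|_\infty\ \text{ if }s\ge3.\tag{1}$$
By the last bound, close pairs can be interpolated from a coarse grid of anchors.

> **Algorithm 2.** Let $\eta=c\omega$ for a small constant $c$, and let $\xi_j=10^{-j}\eta$. Choose scales $1=w_0>\dots>w_J>0$ with $\Lambda w_J\le\xi_J$, taking $J=1$ if $s\le3$. Put $\epsilon=\xi_J/(7p)$, so that $\tau=\xi_J$.
>
> 1. Run Stabilize$(\epsilon)$.
> 2. For $j=J-1,\dots,0$, take the grid of spacing $\rho_j=1/\lceil\sqrt{p\Lambda w_j/\xi_{j+1}}\,\rceil$. At each of its vertices, apply Lemma 5 with $w=w_{j+1}$ and $\xi=\xi_{j+1}$.
> 3. Output the function given by Lemma 1.

**Theorem 7.** *For $p\ge2$ and suitable scales, Algorithm 2 gives*
$$Q(\mathcal S_s,\omega)\le\begin{cases}O(\omega^{-p/(s-2)}\log^2(1/\omega))&\text{if }2<s\le3,\\ (\omega^{-3p/s}+\omega^{-p/2})\,e^{O(\sqrt{\log(1/\omega)})}&\text{if }s>3,\\ O(\omega^{-p/2})&\text{if }s>6\text{ and }p\ge3.\end{cases}$$
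*Conversely, for every $s>2$, if $M/a$ is a large enough constant then*
$$Q(\mathcal S_s,\omega)=\Omega(\omega^{-p/(s-2)}+\omega^{-p/2}).$$

*Proof outline.* After round $j$, all triplets with $\|y-z\|_\infty\le w_j$ are $\xi_j$-resolved. The round has about $(w_j/\xi_j)^{p/2}$ anchors, and each needs about $1/w_{j+1}$ queries. The last round can therefore use $O(\omega^{-p/2})$ anchors with very few queries each. The saturation bound hides a reversal of order at the anchors in one ball of radius about $\sqrt\omega$. The full proofs are in Appendices D and E.

### 5.3 Distance functions that are convex in the second argument

For suitable $a$ and $M$, the class $\mathcal K_s$ contains the Bregman divergence $F(y)-F(x)-\langle\nabla F(x),y-x\rangle$ of any smooth, strongly convex $F$. After rescaling, it also contains the KL divergence on a box in the interior of the simplex.

**Theorem 8.** *For every $s>2$,*
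$$Q(\mathcal K_s,\omega)=O\big((\omega^{-p/(s-2)}+\omega^{-2p/s})\log^2(1/\omega)\big).$$
*If $M/a$ is a large enough constant, then $Q(\mathcal K_s,\omega)=\Omega(\omega^{-p/(s-2)}+\omega^{-2p/s})$.*

*Proof outline.* The order along any ray from $x$ is known in advance, and $d(x,\cdot)$ attains its maximum at a vertex of the cube. So it suffices to stabilize the triplets whose third point lies between $x$ and a vertex. In a near-tie of this kind, the first two points essentially determine the third. This replaces the exponent $3p/s$ by $2p/s$. The full proofs are in Appendices D and E.

## Supplementary Materials

- Appendix A: proof of Lemma 1.
- Appendix B: proofs of Proposition 2 and the upper bound in Theorem 3.
- Appendix C: proof of Lemma 4.
- Appendix D: proofs of Lemmas 5 and 6 and the upper bounds in Theorems 7 and 8.
- Appendix E: all lower bounds.

## A From resolved triplets to a distance function

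*Proof of Lemma 1.* Fix $x$ and let $\lambda=\sqrt{1+\omega}$. Write $y\preceq z$ if $f(x,y)\le\lambda f(x,z)$ for all $f\in V$.

We first show that any two points are comparable. Let $q=(x,y,z)$. After exchanging $y$ and $z$ if necessary, $G_f(q)\le a\omega r(q)^2/4$ for all $f\in V$. If $f(x,y)>f(x,z)$, then $a\,r(q)^2\le f(x,y)$, and so $(1-\omega/4)f(x,y)\le f(x,z)$. Since $(1-\omega/4)^{-1}\le\lambda$ for $\omega\le1$, we get $y\preceq z$.

Take a dense sequence $(u_n)$ in $\mathcal X$ and define
$$d'(x,y)=\sum_{n\ge1}2^{-n}\,\mathbf 1[u_n\ne x\text{ and }u_n\preceq y].$$
Then $d'\ge0$. Also $d'(x,x)=0$, because $u\preceq x$ forces $u=x$.

Suppose $d(x,y)>\lambda^2d(x,z)$. If $u\preceq z$, then $y\preceq u$ is impossible because $d\in V$, and hence $u\preceq y$. So every term counted for $z$ is counted for $y$.

Moreover, $f(x,y)\ge a\|x-y\|^2>0$ uniformly in $f$. By equicontinuity, any $u_n$ close enough to $y$ satisfies $u_n\ne x$, $u_n\preceq y$ and $d(x,u_n)>\lambda d(x,z)$. Such a term is counted for $y$ but not for $z$. Thus $d'(x,y)>d'(x,z)$. ∎

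## B Learning a locally smooth distance function

By (A1), $d(x,\cdot)$ has an interior minimum at $x$. Taylor's theorem gives, uniformly over the class and for $\|u\|<\delta$,
$$d(x,x+u)=\tfrac12u^\top H_xu+O(\|u\|^3),\qquad \nabla_yd(x,x+u)=H_xu+O(\|u\|^2).\tag{2}$$

### B.1 Proof of Proposition 2

For nearby $y,y'\in\mathcal X$, the triangle inequality gives
$$|d(x,y)-d(x,y')|\le\max\{d(y,y'),d(y',y)\}=O(\|y-y'\|^2).$$
So under either hypothesis the left side is $o(\|y-y'\|)$.

Suppose $\mathcal X$ is infinite. By compactness there are points $y_n\to y$ in $\mathcal X$, with $y_n\neq y$, such that $(y_n-y)/\|y_n-y\|$ tends to a unit vector $v$. Taking difference quotients along $y_n$ shows that $\langle\nabla_yd(x,y),v\rangle=0$ for every $x\in\mathcal X$ with $\|x-y\|<\delta$. But (2) and (A2) give
$$\langle\nabla_yd(y_n,y),v\rangle=-\|y_n-y\|\,(v^\top H_{y_n}v+o(1))<0$$
for large $n$. This is a contradiction. ∎

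### B.2 Proof of the upper bound in Theorem 3

All estimates below are uniform in $x\in\mathcal X$ and $f\in\mathcal H_\alpha$. Here $H_x$ denotes the Hessian of $f$.

**The function $S_f$.** Let $\varphi(t)=f(x,x+t\mathbf e_1)$. By (2), there is a constant $\delta_1<\min\{\delta,1\}$ such that $\varphi'(t)\asymp t$ on $[0,\delta_1]$ and $f(x,x+u)\asymp\|u\|^2$ for $\|u\|\le\delta_1$. Choose a constant $\delta_0\le\delta_1$ so that $f(x,x+u)<\varphi(\delta_1)$ whenever $\|u\|\le\delta_0$.

For such $u$, the equation $\varphi(t)=f(x,x+u)$ has a unique solution $t\in[0,\delta_1]$, and $t\asymp\|u\|$. This defines $S_f(x,u)=t^2$. The map $\sigma\mapsto\varphi(\sqrt\sigma)$ is increasing with bounded derivative. Hence, for $\xi\ge0$,
$$S_f(x,u)\le S_f(x,u')+\xi\implies f(x,x+u)\le f(x,x+u')+O(\xi).\tag{3}$$
Put $P_f(x)=H_x/(H_x)_{11}$. Implicit differentiation and (2) give, for $u\neq0$,
$$\nabla_uS_f(x,u)=\frac{2t}{\varphi'(t)}\nabla_yf(x,x+u)=2P_f(x)u+O(\|u\|^2).$$
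Integrating, $S_f(x,u)=u^\top P_f(x)u+O(\|u\|^3)$. All binary searches take place within $[0,\delta_1^2]$, and their conclusions hold for every $f\in V$.

**Step 1.** This step uses $O(\eta^{-k}\log(1/\eta))$ queries. By polarization, it determines $P_f(x)$ to within $O(\eta)$ for $x\in Y$. By (A2) and (A3), $P_f$ is Lipschitz. So for every $x\in\mathcal X$ we know a symmetric matrix $\hat P(x)$ within $O(\eta)$ of $P_f(x)$ for all $f\in V$. The remainder $E_f(x,u)=S_f(x,u)-u^\top\hat P(x)u$ then satisfies
$$|E_f|=O\big((\eta+\|u\|)\|u\|^2\big),\qquad\|\nabla_uE_f\|=O\big((\eta+\|u\|)\|u\|\big).\tag{4}$$
By (3) and (4), every triplet with $r(q)\le\eta$ is $O(\eta\,r(q)^2)$-resolved.

**Step 2.** At scale $R=2^j\eta$, the bound (4) gives a starting interval of length $O(R^3)$. Each search therefore uses $O(j)$ queries. Since $\alpha\le1$, the total is at most a constant times
$$\sum_{j\ge1}(4^j\eta^3)^{-k/\alpha}\,2^{jk}\,j\le\eta^{-3k/\alpha}\sum_{j\ge1}j2^{-jk}=O(\eta^{-3k/\alpha}).$$

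Let $q=(x,y,z)$ have $R/2<r(q)\le R$, and let $x'\in X_j$ be nearest to $x$. Then $y$ is within $2R$ of $x'$, and its nearest point $y'\in Y$ is within $3R$ of $x'$. By (4), the values $E_f(x',y-x')$ and $E_f(x',y'-x')$ differ by $O(\eta R^2)$. The second value is known to within $\eta R^2$. So $S_f(x',y-x')$ is known to within $O(\eta R^2)$, and the same holds for $z$.

By (3), the triplet $(x',y,z)$ is $O(\eta R^2)$-resolved. By (A5) and the choice of $X_j$, so is $q$.

**Step 3.** Mergesort uses $O(\eta^{-2k/\alpha}\log(1/\eta))$ queries in total. By (A5), every triplet becomes $O(\eta)$-resolved. The triplets not covered by steps 1 and 2 have $r(q)>\delta_0/6$, so for them this error is $O(\eta\,r(q)^2)$.

Every triplet is now $O(\eta\,r(q)^2)$-resolved, and Lemma 1 applies if $c$ is small enough. ∎

## C Learning ties

Each $f\in\mathcal S_s$ is minimal on the diagonal. Hence $\nabla f(x,x)=0$ and $\nabla_y^2f(x,x)\succeq2aI$, first for interior $x$ and then for all $x$ by continuity. In particular, for a constant $A$,
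$$f(x,y)=\int_0^1(1-t)\,(y-x)^\top\nabla_y^2f\big(x,x+t(y-x)\big)(y-x)\,dt\le A\|y-x\|^2.\tag{5}$$

### C.1 Cells

Call a set $T$ of triplets with $r(q)>0$ an *$\epsilon$-cell* if there are a continuous linear map $\theta:C^m(\mathcal X^2)\to\mathbb R^D$ and vectors $\phi(q)$ such that, for all $f\in\mathcal S_s$ and $q\in T$,
$$\|\phi(q)\|\le1,\qquad\|\theta(f)\|\le\epsilon^{-C},\qquad\left|\frac{G_f(q)}{r(q)^2}-\langle\theta(f),\phi(q)\rangle\right|\le\epsilon.$$
Here $C$ and $D$ are constants, and $\epsilon\le1/2$.

**Lemma 9.** *Consider any sequence of queries for the class $\mathcal S_s$ or $\mathcal K_s$. Only $O(\log(1/\epsilon))$ of them can lie in a given $\epsilon$-cell and be balanced with width greater than $7\epsilon$ when asked.*

*Proof.* Let $W=\theta(V)+\epsilon\mathbb B$, where $\mathbb B$ is the closed unit ball of $\mathbb R^D$. This convex body only shrinks. It always contains a ball of radius $\epsilon$ and lies in a ball of radius $2\epsilon^{-C}$.

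Let $q$ be such a query, of width $b>7\epsilon$, and put $\ell=\langle\cdot,\phi(q)\rangle$. By symmetry we may assume that the label is $0$ or $-1$. The new body $W'$ then satisfies $\ell\le2\epsilon$.

Since $q$ was balanced, $\ell\ge-b-2\epsilon$ on $W$, and $\ell(u)\ge b-\epsilon$ for some $u\in W$. On the subset $\frac34u+\frac14W$ of $W$ we therefore have
$$\ell\ge\tfrac34(b-\epsilon)-\tfrac14(b+2\epsilon)=\tfrac b2-\tfrac{5\epsilon}4>2\epsilon.$$
This subset is disjoint from $W'$, so $\operatorname{vol}W'\le(1-4^{-D})\operatorname{vol}W$. Such a decrease can occur only $O(\log(1/\epsilon))$ times. ∎

### C.2 Proof of Lemma 4

We cover all triplets with $r(q)>0$ by $\epsilon$-cells. Let $\epsilon_0=c_0\epsilon$ for a small constant $c_0$, and let $r_0=\epsilon_0^{1/(s-2)}$.

**Core cells.** Group the triplets with $0<r(q)\le r_0$ by the grid box of side $r_0$ that contains $x$. There are $O(r_0^{-p})$ groups. In one group, fix a point $x_0\in\mathcal X$ of the box. In (5), replace $\nabla_y^2f$ by its Taylor polynomial of degree $m-2$ at $(x_0,x_0)$.

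This changes $G_f(q)/r(q)^2$ by $O(r_0^{s-2})=O(\epsilon_0)$. The resulting expression is linear in the Taylor coefficients. These coefficients and their multipliers are bounded. After a constant rescaling of $\theta$ and $\phi$, the group is an $\epsilon$-cell.

**Shell cells.** For $R=2^ir_0<2\sqrt p$ with $i\ge1$, put
$$h=(\epsilon_0R^2)^{1/s}\le R.$$
Group the triplets with $R/2<r(q)\le R$ by the three grid boxes of side $h$ that contain $x$, $y$ and $z$. The number of groups is
$$O\big(h^{-p}(R/h)^{2p}\big)=O\big(\epsilon^{-3p/s}R^{2p-6p/s}\big).\tag{6}$$
In one group, replace $f(x,y)$ and $f(x,z)$ by Taylor polynomials of degree $m$ on the corresponding products of boxes. This changes $G_f(q)/r(q)^2$ by $O(h^s/R^2)=O(\epsilon_0)$. Take $\theta(f)$ to be the Taylor coefficients multiplied by a large constant times $R^{-2}$. Then $\|\phi(q)\|\le1$ and $\|\theta(f)\|=O(r_0^{-2})$, so the group is an $\epsilon$-cell.

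**Counting.** At $R=r_0$, the bound (6) is $O(\epsilon^{-p/(s-2)})$, which also bounds the number of core cells. Summing over the dyadic values of $R$, the total number of cells is

- $O(\epsilon^{-p/(s-2)})$ if $s<3$,
- $O(\epsilon^{-p}\log(1/\epsilon))$ if $s=3$, and
- $O(\epsilon^{-3p/s})$ if $s>3$.

Applying Lemma 9 to each cell finishes the proof. ∎

## D Learning a jointly smooth distance function

### D.1 Two tools

**Lemma 10.** *Let $V$ be stable and $\xi\ge\tau$. Let $(q_t)_{t\in[0,1]}$ be a continuous path of triplets with $G_f(q_0)\le\xi$ and $G_f(q_1)\ge-\xi$ for all $f\in V$. Then some $q_t$ is a $\xi$-tie.*

*Proof.* If $\mu(q_0)\ge0$, then $\min_fG_f(q_0)\ge-\max_fG_f(q_0)\ge-\xi$, so $q_0$ is a $\xi$-tie. Similarly, $q_1$ is a $\xi$-tie if $\mu(q_1)\le0$. Otherwise $\mu$ vanishes at some $q_t$, which is a $\tau$-tie by stability. ∎

**Lemma 11 (Landau).** *Let $\to$ be a reflexive relation on a finite nonempty set, such that $u\to v$ or $v\to u$ for all $u,v$. Then there is a king: an element $k$ such that every $v$ satisfies $k\to u\to v$ for some $u$.*

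*Proof.* Choose $k$ to maximize $|\{u:k\to u\}|$. Suppose the claim fails for $v$. Then $v\to u$ whenever $k\to u$. Also $v\to v$, while $k\not\to v$. This contradicts maximality. ∎

For a fixed anchor $x$, write $y\le_\xi z$ if $G_f(x,y,z)\le\xi$ for all $f\in V$. Write $y\sim_\xi z$ if $(x,y,z)$ is a $\xi$-tie. Errors add along chains of these relations.

### D.2 Proof of Lemma 5

**Reduction to one segment.** Write $u\to v$ if every point of $[x,v]$ is related by $\sim_\tau$ to some point of $[x,u]$. We claim that $u\to v$ or $v\to u$ for all $u,v\in\mathcal X$.

If $u\not\to v$, stability gives a point $z\in[x,v]$ such that $\mu(x,\cdot,z)$ has no zero on $[x,u]$. Since $\mu(x,x,z)\le0$, this function is negative on all of $[x,u]$. If also $v\not\to u$, there is likewise $y\in[x,u]$ with $\mu(x,\cdot,y)<0$ on $[x,v]$. Then $\mu(x,y,z)$ and $\mu(x,z,y)$ are both negative, which contradicts antisymmetry. This proves the claim.

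For $y\in\mathcal X$, let
$$F_y=\{u\in\mathcal X: y\sim_{2\tau}y'\text{ for some }y'\in[x,u]\}.$$
These sets are compact. Any finitely many of them intersect, because a king of $\{y_1,\dots,y_n\}$ lies in every $F_{y_i}$. So some $x^*$ lies in all of them. Put $\Gamma=[x,x^*]$. Then
$$\text{every }y\in\mathcal X\text{ satisfies }y\sim_{2\tau}y'\text{ for some }y'\in\Gamma.\tag{7}$$
The segment $\Gamma$ is chosen from $V$ alone, without queries.

**The queries.** Divide $\Gamma$ into $\lceil1/w\rceil$ closed pieces of $\ell_\infty$-diameter at most $w$. By hypothesis, any two points of a piece $I$ are comparable under $\le_\xi$. By Lemma 11, the compact sets $\{u\in I:y\le_{2\xi}u\}$, for $y\in I$, have the finite intersection property. So do the sets with the relation reversed. Hence there are $u_I^-,u_I^+\in I$ with
$$u_I^-\le_{2\xi}y\le_{2\xi}u_I^+\qquad\text{for all }y\in I.\tag{8}$$
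The *marks* of $I$ are its two endpoints and the points $u_I^\pm$. Consecutive pieces share an endpoint mark, and other coinciding marks are listed separately.

Sort all marks by distance from $x$, using $O(w^{-1}\log(2/w))$ queries. Then run Stabilize$(\epsilon)$. The sorted list satisfies $g_0\le_0g_1\le_0\dots\le_0g_L$, and (7) and (8) still hold.

**A point of $\Gamma$ against a mark.** Let $y$ lie in a piece $I$, and let $g$ be any mark. There are three cases.

- If $g\le_0u_I^-$, then $g\le_{2\xi}y$.
- If $u_I^+\le_0g$, then $y\le_{2\xi}g$.
- Otherwise $u_I^-\le_0g\le_0u_I^+$. Lemma 10 gives $g'\in I$ with $g\sim_\tau g'$, and $y$ is comparable with $g'$ under $\le_\xi$.

In every case, $y$ and $g$ are comparable under $\le_{2\xi}$.

**Two points of $\Gamma$.** By (8), each $y\in\Gamma$ satisfies $g_0\le_{2\xi}y\le_{2\xi}g_L$. Let $i(y)$ be the largest $i<L$ with $g_i\le_{2\xi}y$. By the comparability just proved,
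$$g_{i(y)}\le_{2\xi}y\le_{2\xi}g_{i(y)+1}.$$
If $i(y)<i(z)$, it follows that $y\le_{4\xi}z$.

Now suppose $i(y)=i(z)=i$. Some piece $I$ has marks $g_j$ and $g_{j'}$ with $j\le i<j'$. Indeed, if no piece did, then all marks would fall on the same side of this cut, because consecutive pieces share a mark. We have $g_j\le_{2\xi}y\le_{2\xi}g_{j'}$, and the same holds for $z$. Lemma 10 gives $y',z'\in I$ with $y\sim_{2\xi}y'$ and $z\sim_{2\xi}z'$. Since $(x,y',z')$ is $\xi$-resolved, $(x,y,z)$ is $5\xi$-resolved.

Finally, by (7), every triplet anchored at $x$ is resolved with error $5\xi+4\tau\le9\xi$. ∎

### D.3 Proof of Lemma 6

Consider an axis-parallel segment of anchors of length at most $\rho$. Suppose the triplets at its ends are $\xi'$-resolved, where $\xi'\ge\tau$. Each $G_f(\cdot,y,z)$ differs from its linear interpolant on the segment by at most $\kappa\rho^2/8$. So if both ends are resolved in the same direction, the whole segment is $(\xi'+\kappa\rho^2/8)$-resolved.

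If the directions differ, Lemma 10 gives a $\xi'$-tie on the segment. A tie is resolved in both directions, so the first case applies on each side of it. The same bound follows.

Apply this to the edges of the cube, then to its two-dimensional faces, and so on. After $p$ steps we obtain the lemma. ∎

### D.4 Proof of the upper bounds in Theorem 7

**Correctness.** We show by downward induction on $j$ that all triplets with $\|y-z\|_\infty\le w_j$ become $\xi_j$-resolved. For $j=J$ this follows from (1) and $\Lambda w_J\le\xi_J$.

Assume the statement for $j+1$. The version space is stable before and after each application of Lemma 5. So after round $j$, every triplet anchored at a grid vertex is $9\xi_{j+1}$-resolved. For $\|y-z\|_\infty\le w_j$, the bound (1) allows $\kappa=\Lambda w_j$ in Lemma 6. This is valid for $s<3$ as well, since then the only round has $w_0=1$. The resulting error is at most
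$$9\xi_{j+1}+p\Lambda w_j\rho_j^2/8\le10\xi_{j+1}=\xi_j.$$
At the end, $V$ is stable and every triplet is $\eta$-resolved.

It remains to treat short triplets. The matrices $\nabla_y^2f$ are uniformly Hölder and are at least $2aI$ on the diagonal. So there is a constant $\delta_*\le1$ such that every $f(x,\cdot)$ is nondecreasing along $[x,y]$ whenever $\|y-x\|\le\delta_*$.

Let $q=(x,y,z)$ have $r(q)\le\delta_*$, and assume by symmetry that $\mu(q)\ge0$. Since $\mu(x,x,z)\le0$, some $(x,y',z)$ with $y'\in[x,y]$ is balanced. For all $f\in V$,
$$f(x,z)\le f(x,y')+7\epsilon\,r(q)^2\le f(x,y)+\eta\,r(q)^2.$$
Thus every triplet, short or not, is $\eta\,r(q)^2/\delta_*^2$-resolved. Lemma 1 applies with $\eta=a\delta_*^2\omega/4$.

**Number of queries.** By Lemmas 4 and 5, the total is at most
$$U(\epsilon)+O\Big(\sum_{j<J}(1+w_j/\xi_j)^{p/2}\,w_{j+1}^{-1}\log(2/w_{j+1})\Big).\tag{9}$$

For $s\le3$, take $J=1$ and $w_1=\xi_1/\Lambda$. Then $\epsilon\asymp\omega$, and the sum is $O(\omega^{-p/2-1}\log(1/\omega))$. Since $p/2+1\le p\le p/(s-2)$, the first bound follows.

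For $s>3$, take $w_j=K^{-j}$ with $K\ge20$. Let $J$ be the least index with $\Lambda w_J\le\xi_J$. Then
$$J\le1+\frac{\log(\Lambda/\eta)}{\log(K/10)},$$
and $w_j/\xi_j>1/\Lambda$ for $j<J$. So the sum in (9) is at most a constant, independent of $K$, times
$$\eta^{-p/2}\,K\log K\,\sum_{j<J}(j+1)\big(10^{p/2}K^{1-p/2}\big)^j.\tag{10}$$
Choose $K=e^{\sqrt{\log(1/\omega)}}$. Then $J=O(\sqrt{\log(1/\omega)})$ and $1/\epsilon\le\omega^{-1}e^{O(\sqrt{\log(1/\omega)})}$. Since $p\ge2$, the expression (10) is at most $\omega^{-p/2}e^{O(\sqrt{\log(1/\omega)})}$. This gives the second bound.

For $s>6$ and $p\ge3$, take $K$ to be a constant so large that
$$10^{p/2}K^{1-p/2}\le\tfrac12\qquad\text{and}\qquad\nu:=\frac{\log10}{\log(K/10)}<\frac s6-1.$$
Then (10) is $O(\omega^{-p/2})$. Also $1/\epsilon=O(\omega^{-1-\nu})$, and $3p(1+\nu)/s<p/2$. Hence $U(\epsilon)=o(\omega^{-p/2})$, which gives the third bound. ∎

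### D.5 Proof of the upper bound in Theorem 8

Let $\epsilon=c\omega$ for a small constant $c$. Run Stabilize$(\epsilon)$ for the class $\mathcal K_s$, restricted to triplets $(x,y,z)$ in which $z\in[x,v]$ for some vertex $v$ of $\mathcal X$.

**Correctness.** Fix $x$. By convexity, every $f(x,\cdot)$ is nondecreasing along rays from $x$.

Given two vertices, name them $v,v'$ so that $\mu(x,v',v)\le0$. Since $\mu(x,v',x)\ge0$, some $(x,v',z)$ with $z\in[x,v]$ is balanced. Hence $v'\le_\tau v$. By Lemma 11, there is a vertex $v$ with $v'\le_{2\tau}v$ for all vertices $v'$. By convexity, $y\le_{2\tau}v$ for all $y\in\mathcal X$. Some $y$ has $\|y-x\|\ge1/2$, so (5) gives
$$A\|v-x\|^2\ge a/4-2\tau\ge a/8.$$

Now take any $y$. If $\mu(x,y,v)\le0$, choose $y'\in[x,v]$ with $(x,y,y')$ balanced. Otherwise $(x,y,v)$ is a $2\tau$-tie, and we put $y'=v$. In both cases,
$$|G_f(x,y,y')|=O\big(\epsilon\,r(x,y,y')^2\big)\qquad\text{for all }f\in V.$$
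For small $\epsilon$, the quadratic upper and lower bounds on $f$ force $\|y'-x\|=O(\|y-x\|)$. So the error is $O(\epsilon\|y-x\|^2)$.

All $f\in V$ order $[x,v]$ in the same way. Therefore every triplet is $O(\epsilon\,r(q)^2)$-resolved, and Lemma 1 applies.

**Number of queries.** Fix a small constant $\epsilon_*$. By Appendix C, only $O(1)$ queries have width greater than $7\epsilon_*$. Each other query has width in $(7\epsilon',14\epsilon']$ for some $\epsilon'=2^i\epsilon\le\epsilon_*$. Since $d\in V$, it lies for some vertex $v$ in the fixed set
$$Z=\{q=(x,y,z):z\in[x,v],\ |G_d(q)|\le14\epsilon'r(q)^2\}.$$
We count the $\epsilon'$-cells of Appendix C.2 that meet $Z$.

Consider the shell at scale $R$, with box side $h\asymp(\epsilon'R^2)^{1/s}$. If $\epsilon_*$ is small, the quadratic bounds give $\|z-x\|=\Omega(R)$ for triplets of $Z$ in this shell. Take two such triplets $(x,y,z)$ and $(x',y',z')$, with $x,x'$ in one box and $y,y'$ in one box. Write $z'=x'+t(v-x')$ and put $z''=x+t(v-x)$. Then $\|z'-z''\|=O(h)$.

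The gradient of $d$ is $O(R)$ within distance $O(R)$ of the diagonal. Comparing $d(x,z)$, $d(x,y)$, $d(x',y')$, $d(x',z')$ and $d(x,z'')$ in turn gives
$$|d(x,z)-d(x,z'')|=O(\epsilon'R^2+Rh)=O(Rh).$$
The last step uses $\epsilon'R^2=O(h^s)$ and $h\le R=O(1)$.

A convex function $\varphi$ with $\varphi(0)=0$ has secant slope at least $\varphi(t_2)/t_2$ on any interval $[t_1,t_2]\subset[0,\infty)$. Applied along $[x,v]$, this yields
$$|d(x,z)-d(x,z'')|\ge a\|z-x\|\,\|z-z''\|.$$
Hence $\|z-z'\|=O(h)$. So the boxes of $x$ and $y$ leave only $O(1)$ choices for the box of $z$. The number of cells in this shell that meet $Z$ is therefore
$$O(R^ph^{-2p})=O\big((\epsilon')^{-2p/s}R^{p-4p/s}\big).$$
Summing over $R$ and adding the core cells gives $O((\epsilon')^{-p/(s-2)}+(\epsilon')^{-2p/s})$ cells, with one more logarithmic factor if $s=4$. Apply Lemma 9 to each cell. Summing over the $2^p$ vertices and the dyadic values of $\epsilon'$ proves the bound. ∎

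## E Lower bounds

Multiplying a distance function by a positive constant changes neither its labels nor its approximations. So it suffices to construct families that satisfy the class conditions with constants independent of $\omega$. After rescaling, they lie in the given class whenever $M/a$ is large enough. We draw the target uniformly from a finite family. By averaging, we may then assume that the learner is deterministic.

### E.1 Counting bounds

Fix a smooth function $\chi:\mathbb R^p\to[0,1]$ with $\chi(0)=1$, supported in the ball of radius $1/4$. We use families
$$d_\sigma(x,y)=\|x-y\|^2+\sum_{i=1}^n\sigma_i\psi_i(x,y),\qquad\sigma\in\{-1,1\}^n.$$
The bumps $\psi_i$ will have disjoint supports, all contained in $\{\langle y-x,\mathbf e_1\rangle\ge R/2\}$ for some $R>0$. They will have height $O(\omega R^2)$, so that $d_\sigma\ge\frac12\|x-y\|^2$ for small $\omega$. Each will have a center $(x_i,y_i)\in\mathcal X^2$ with
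$$\psi_i(x_i,y_i)\ge2\omega\|x_i-y_i\|^2\qquad\text{and}\qquad z_i:=2x_i-y_i\in\mathcal X.$$

All bumps vanish at $(x_i,z_i)$. So the ratio $d_\sigma(x_i,y_i)/d_\sigma(x_i,z_i)$ is at least $1+2\omega$ if $\sigma_i=1$, and at most $1-2\omega$ if $\sigma_i=-1$. A valid output therefore determines $\sigma$. A learner making $Q$ queries has at most $3^Q$ outputs. Success with probability $2/3$ thus requires $3^Q\ge\frac23\,2^n$, that is, $Q=\Omega(n)$.

**The class $\mathcal H_\alpha$.** Put $R=2\omega$ and $h=R^{3/\alpha}$. Choose $n=\Omega(h^{-p})$ points $x_i$ that are $h$-separated and lie in a fixed closed ball in the interior of $\mathcal X$. Let $y_i=x_i+R\mathbf e_1$ and
$$\psi_i(x,y)=R^3\,\chi\Big(\frac{x-x_i}h\Big)\,\chi\Big(\frac{y-y_i}R\Big).$$
The derivatives in $y$ of order at most three are $O(1)$, and $H_x=2I$ for all $x$. Replacing $x$ by $x'$ changes the sum of the bumps by
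$$O\big(R^3\min\{1,\|x-x'\|/h\}\big)=O(\|x-x'\|^\alpha).$$
So (A1)–(A5) hold with uniform constants, and $Q=\Omega(\omega^{-3p/\alpha})$. This completes the proof of Theorem 3.

**The classes $\mathcal K_s\subset\mathcal S_s$.** Let $R$ be either $(8\omega)^{1/(s-2)}$ or $1/10$, and put $h=(8\omega R^2)^{1/s}\le R$. Let $(x_i,y_i)$ range over the pairs of points of $h\mathbb Z^p$ with
$$x_i\in[1/3,2/3]^p,\qquad\langle y_i-x_i,\mathbf e_1\rangle\ge R,\qquad\|y_i-x_i\|\le2R.$$
Put
$$\psi_i(x,y)=h^s\,\chi\Big(\frac{x-x_i}h\Big)\,\chi\Big(\frac{y-y_i}h\Big).$$
The derivatives of order $j$ of the sum of the bumps are $O(h^{s-j})$. Using this for $j\le m+1$ gives the smoothness conditions of $\mathcal S_s$. The second derivatives are $O(h^{s-2})=o(1)$, so $d_\sigma(x,\cdot)$ is convex.

The first choice of $R$ has $h=R$ and gives $n=\Omega(h^{-p})=\Omega(\omega^{-p/(s-2)})$. The second gives $n=\Omega(h^{-2p})=\Omega(\omega^{-2p/s})$. This completes the proof of Theorem 8. It also gives the first term of the lower bound in Theorem 7.

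### E.2 The saturation bound

Let $\beta(t)=e^{-1/t}$ for $t>0$, and $\beta(t)=0$ otherwise. Put $t_0=1/25$ and
$$\varphi(t)=\int_0^t\beta(t_0-v)\,dv.$$
The function $\varphi$ is smooth and concave. It increases strictly on $[0,t_0]$ and is constant afterwards. Define $\gamma\asymp\sqrt\omega$ by
$$\gamma^2\beta(1/9-t_0)=2\omega\,\varphi(t_0).$$
For $u\in[1/3,2/3]^p$, let
$$d_u(x,y)=\varphi(\|x-y\|^2)+\big(\|x-u\|^2-\gamma^2\big)\,\beta\big(\|x-y\|^2-t_0\big).$$
The derivatives of $d_u$ of each order are bounded uniformly in $u$ and $\omega$. On $[0,p]$ we have $\varphi(t)\ge t\varphi(p)/p$ and $\beta(t-t_0)\le t/t_0$. So for small $\omega$, $d_u(x,y)$ is at least a positive constant times $\|x-y\|^2$. Thus the family satisfies the conditions of $\mathcal S_s$ for every $s$.

Restrict $u$ to a $3\gamma$-separated set of size $n=\Omega(\omega^{-p/2})$. We use two facts.

*No output is valid for two members of the family.* Let $u'\neq u$, and put $y=u+\mathbf e_1/5$ and $z=u+\mathbf e_1/3$. Then
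$$d_u(u,y)=d_{u'}(u,y)=\varphi(t_0),\qquad d_u(u,z)=(1-2\omega)\varphi(t_0),\qquad d_{u'}(u,z)\ge(1+2\omega)\varphi(t_0).$$
So $d_u$ and $d_{u'}$ require opposite strict answers on $(u,y,z)$.

*Only anchors near $u$ are informative.* If $\|x-u\|>\gamma$, then $d_u(x,y)$ is a strictly increasing function of $\|x-y\|$. Every query anchored at $x$ therefore has its Euclidean label.

Take a learner that makes at most $Q$ queries, and run it with Euclidean labels. Its anchors meet at most $Q$ of the $n$ disjoint closed balls of radius $\gamma$ around the points $u$. For every other $u$, its run on $d_u$ is identical to this one, and the common output is valid for at most one such $u$. The success probability is therefore at most $(Q+1)/n$. Hence $Q=\Omega(\omega^{-p/2})$, which completes the proof of Theorem 7. ∎
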